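\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{prop}{Proposition}
\newtheorem{defn}{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prb}{\mathbb{P}}
\newcommand{\goal}{\mathcal{Y}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\I}{\mathcal{I}}

\title{\LARGE The Limits of Information Provision\\ for Strategic Hybrid Workers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A planner who wants to limit workplace attendance during an epidemic can impose a capacity limit, or can inform workers about the uncertain infection risk. We ask how far the second instrument can go when every information structure, public or private, is allowed. For multiplicative infection costs satisfying a convexity condition, we show that information can produce only those average attendance rates that could also be produced by selling access at prices whose revenue covers an explicit cost. Conversely, when the prior is highly dispersed, every attendance pattern with such averages is close to the unique equilibrium outcome of some mechanism. If the cost is also convex in attendance, we obtain for every workforce a formula for the least capacity that information can enforce, over all priors with a given mean and upper bound. For all convex costs, no information structure lowers expected attendance by more than one quarter of its no-information level. The constant is sharp. Private signals can approach it with certainty, whereas public signals never secure any reduction with certainty. For a fixed prior, we give an exact test for the risk-dependent limits below the no-information level that can be enforced for some workforce. Finally, with linear costs and a growing workforce, every bounded attendance schedule, including a lockdown, can be induced with probability tending to one if and only if the reciprocal of the risk parameter has infinite mean.
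\end{abstract}

\section{Introduction}
\subsection{Motivation}

Capacity limits and lockdowns slow an epidemic, but they are expensive to maintain. A planner would prefer to obtain the same behavior through a \textit{soft intervention}, in which people are told something about the risk and then choose freely. Shah, Amin and Jaillet \cite{saj22,saj23} formalized this idea for hybrid workers. In their model, workers with different benefits from in-person work decide whether to attend a shared workplace, and the infection cost grows with attendance and with an unknown risk parameter. The planner designs a public signal to maximize the probability of an acceptable outcome.

Their work rests on a broader question: \textit{which hard interventions can information replace?} Public signals cannot settle it. A public signal is sometimes no more alarming than silence, so it can never guarantee attendance below the level $n_0$ that prevails without information. Private signals can.

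For example, let all workers have benefit $1$, and let the cost of attending be $\theta n$, where $n$ is the fraction who attend. Suppose that $\theta=5$ with probability $1/5$ and $\theta=0$ otherwise. Without information everyone attends. Now let the planner privately invite $80\%$ of the workers when $\theta=0$ and $60\%$ when $\theta=5$. An uninvited worker assigns probability $1/3$ to a cost of $3$ and is willing to stay home. An invited worker expects a cost of $9/19$ and attends. A capacity limit of $80\%$ is met in both states without enforcement.

This paper determines how far such schemes can go. Section \ref{sec:model} states the model. Section \ref{sec:stateless} contains the main result, Theorem \ref{thm:main}, which holds for multiplicative costs under a convexity condition. It says that information acts like a \textit{price system}. The expected infection cost of a worker who ignores all messages and always attends is a posted price for access. To sustain this price, some workers must attend in dangerous states, and their expected losses play the role of revenue. Under every prior, the average attendance rates must be supported by prices that raise enough revenue. Under highly dispersed priors this is asymptotically the only restriction. If the planner cannot tell the groups apart, the prices must also be envy-free, and groups with higher benefits must attend more.

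We then derive sharp limits on attendance. Theorem \ref{thm:formula} gives, for each workforce, the least expected attendance and, for convex costs, the least enforceable capacity, both under the most favorable prior. Theorem \ref{thm:quarter} shows that with any convex costs
\[
\E[n]\ \ge\ \tfrac34\, n_0
\]
for every workforce, prior and information structure, and that the constant cannot be improved. With such costs, a capacity limit that cuts attendance by more than a quarter can never be replaced by information. For linear costs, Theorem \ref{thm:law} describes by one inequality the closure of the set of attendance distributions compatible with a given $n_0$.

Section \ref{sec:stateful} fixes an arbitrary prior and lets the goal depend on the risk. Theorem \ref{thm:test} identifies the limits below $n_0$ that are enforceable for some workforce. Theorem \ref{thm:large} shows that the picture changes once rare violations are tolerated. In a large workforce with power costs, every bounded schedule can be induced with high probability exactly when the prior gives enough weight to nearly harmless diseases. Section \ref{sec:numerical} evaluates the formulas. The proofs are in the appendix.

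\subsection{Related Literature}

The closest work is \cite{saj22} and its sequel \cite{saj23}. We use their model of workers and their set-based objectives, and drop the requirement that signals be public. Public communication in a pandemic is also studied in \cite{vgw}. These papers build on Bayesian persuasion \cite{kg}; see \cite{dm,kcw} for the theory with a continuous state.

Describing the outcomes of all information structures by obedience inequalities is due to Bergemann and Morris \cite{bm16}. The approach of computing the whole set of attainable outcomes follows \cite{bm13,bbm}. Private signals in congestion games are studied in \cite{dkm,zs}, mainly with the aim of lowering total cost. Koessler, Scarsini and Tomala develop the obedience conditions for nonatomic games \cite{kst1} and prove full implementation results when the potential is concave \cite{kst2}. Our Proposition \ref{prop:eq} is a version of these known facts for the present model.

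Two other ideas are borrowed. Kolotilin, Mylovanov, Zapechelnyuk and Li \cite{kmzl} treat the persuasion of one privately informed receiver as a screening problem, in which expected losses take the place of payments. In our setting the losses are created by the receivers themselves, and this gives rise to the revenue constraint. The estimate that produces the constant $1/4$ is familiar from bounds on the price of anarchy \cite{rt,css}. Those bounds compare the cost of an equilibrium with the optimal cost, while ours compares participation under two information structures. To our knowledge, the theorems below are new.

\section{Model and Problem Formulation}
\label{sec:model}

\subsection{Agent Behavior and Infectious Risk}

A \textit{workforce} is a unit mass of risk-neutral agents divided into $K$ groups. Group $k$ has mass $x_k>0$ and benefit $v_k$ from in-person work, where $v_1>\dots>v_K>0$. We rank the agents by $u\in[0,1]$ in decreasing order of benefit and write $v(u)$ for the benefit at rank $u$.

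Let $a_k\in[0,1]$ be the fraction of group $k$ that attends, and let $n=\sum_k x_ka_k$ be total attendance. Remote work pays zero. An agent of group $k$ who attends receives $v_k-C$, where
\[
C=\beta(\theta,n)=\theta c(n)+d(n).
\]
The functions $c$ and $d$ are continuous and vanish at zero. The first is strictly increasing and the second is non-decreasing. In the notation of \cite{saj22}, $c(n)=c_1(1-n)$ and $d(n)=c_2(1-n)$. We call the cost \textit{linear} if $\beta(\theta,n)=\theta n$. The risk parameter $\theta$ has prior $F$ on $\Theta=[0,M]$ and mean $\mu\in(0,M)$. We write $\eta=\mu/M$.

If all agents hold a common belief with mean $z>0$, equilibrium attendance is the unique number $m(z)$ such that
\begin{equation}\label{eq:threshold}
v(u)\ge\beta(z,m(z))\ \text{ for } u<m(z),\qquad
v(u)\le\beta(z,m(z))\ \text{ for } u>m(z).
\end{equation}
It is positive and non-increasing in $z$ \cite[Section 3.1]{saj22}. We call $n_0=m(\mu)$ the \textit{baseline} attendance and $C_0=\beta(\mu,n_0)$ the baseline cost.

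Some results use one or both of the following assumptions.

\medskip
\noindent\textbf{(A1)} $d\equiv0$, and $z\mapsto z\,c^{-1}(z)$ is convex on $[0,c(1)]$.

\noindent\textbf{(A2)} $c$ and $d$ are convex.

\medskip
\noindent The convexity in (A1) holds for every concave $c$, every power $c(n)=n^\gamma$ and every exponential $c(n)=e^{\gamma n}-1$, with $\gamma>0$. Linear costs satisfy both assumptions.

\subsection{Signalling and Central Planner Objective}

A \textit{mechanism} consists of a measurable space $\I$ of signals, a random element $\omega$ jointly distributed with $\theta$, and a probability kernel $g_k(\cdot\mid\theta,\omega)$ on $\I$ for each group. Given $(\theta,\omega)$, this kernel is both the law of the signal of an agent in group $k$ and the distribution of signals across that group. Each agent sees only her own signal.

A general mechanism is called \textit{targeted}. It is \textit{anonymous} if $g_k$ does not depend on $k$, so that the planner need not know anyone's group. It is \textit{public} if, in addition, $g_k$ is always a point mass.

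A strategy $\sigma_k:\I\to[0,1]$ gives the probability of attending after each signal, and produces the random attendance rate $a_k=\int\sigma_k\,dg_k$. A strategy profile is an \textit{equilibrium} if each $\sigma_k$ maximizes $\E[(v_k-C)\int\sigma\,dg_k]$ over strategies $\sigma$, with $C$ held fixed. An \textit{outcome} is a joint law of $(\theta,a)$ on $\Theta\times[0,1]^K$ with $\theta\sim F$. It is \textit{ordered} if $a_1\ge\dots\ge a_K$ almost surely.

As in \cite{saj22}, the planner has goal sets $\goal(\theta)\subseteq[0,1]^K$, which we assume to have a measurable graph. The optimal compliance probability is
\[
V^*=\sup\ \Prb\{a\in\goal(\theta)\},
\]
where the supremum is over mechanisms and their equilibria. The goal is \textit{stateless} if $\goal$ does not depend on $\theta$, and \textit{stateful} otherwise. A capacity limit $\kappa$, constant or depending on $\theta$, is \textit{enforceable} if $n\le\kappa$ almost surely in some equilibrium of some mechanism. Mechanisms are targeted unless we say otherwise. Our impossibility results apply to all equilibria, and we indicate when a constructed equilibrium is unique.

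\section{Stateless Information Design}
\label{sec:stateless}

We first describe equilibrium outcomes by inequalities. We then reduce these to a condition on average attendance, and apply that condition to capacity limits.

\subsection{Equilibrium Characterization}

Add two artificial indices, with $a_0\equiv1$ for always attending and $a_{K+1}\equiv0$ for never attending. Given an outcome, let
\[
U_k(l)=\E[a_l(v_k-C)],\qquad 1\le k\le K,\quad 0\le l\le K+1 .
\]
This is the payoff of an agent of group $k$ who follows attendance pattern $l$.

\begin{prop}\label{prop:eq}
An outcome arises in an equilibrium of a targeted mechanism if and only if
\begin{equation}\label{eq:obey}
U_k(k)\ge U_k(l)\qquad\text{for all $k$ and for } l\in\{0,K+1\}.
\end{equation}
It arises in an equilibrium of an anonymous mechanism if and only if it is ordered and $U_k(k)\ge U_k(l)$ for all $k$ and all $l\ne k$. Two signals suffice in the first case, and $K+1$ in the second. If the relevant inequalities are strict, the mechanism can be chosen to have a unique equilibrium.
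\end{prop}

Our necessary conditions for targeted mechanisms use only \eqref{eq:obey}. They therefore remain valid when agents have information from other sources, since such agents can still choose to attend always or never.

Public mechanisms are much more restricted. If a public signal leads to attendance $n<n_0$, then some agents with benefit at least $C_0$ stay home. The posterior mean $z$ must then satisfy $\beta(z,n)\ge C_0$, which forces $z>\mu$. Hence no public mechanism enforces a constant limit $\kappa<n_0$. When $d\equiv0$, Markov's inequality gives
\begin{equation}\label{eq:public}
\Prb\{n\le\kappa\}\le c(\kappa)/c(n_0)\qquad\text{for public mechanisms.}
\end{equation}

\subsection{Information as a Price System}

Assume (A1), and define
\[
\Gamma(p)=p\,c^{-1}(p/\mu),\qquad 0\le p\le\mu c(1).
\]
A constant attendance of $r=c^{-1}(p/\mu)$ makes the expected cost of attending equal to $p$. The attendees then bear a total expected cost of $rp=\Gamma(p)$.

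\begin{defn}\label{def:price}
A \emph{price system} for $\bar a\in[0,1]^K$ consists of a price $p\in[0,\mu c(1)]$ and payments $t_1,\dots,t_K\ge0$ such that
\begin{equation}\label{eq:price}
v_k\bar a_k-t_k\ge(v_k-p)_+\ \text{ for all }k,\qquad\sum_k x_kt_k\ge\Gamma(p).
\end{equation}
It is \emph{envy-free} if also $v_k\bar a_k-t_k\ge v_k\bar a_l-t_l$ for all groups $k,l$. Let $\A$ be the set of vectors that have a price system, and $\A^{\rm an}$ the set of those that have an envy-free one.
\end{defn}

In words, group $k$ is offered access with probability $\bar a_k$ for a payment $t_k$. It prefers this offer to staying home and to buying full access at price $p$, and the revenue covers $\Gamma(p)$. The sets $\A$ and $\A^{\rm an}$ are compact and convex. They depend on the prior only through its mean.

We measure the dispersion of the prior by
\[
\delta(F)=\E\min\{\theta/\mu,\,1\}\in(0,1].
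\]
This number is small when most of the expected harm comes from rare, severe states. For the prior supported on $\{0,M\}$ it equals $\eta$.

\begin{theorem}\label{thm:main}
Assume (A1). There is a constant $L$, depending only on the workforce, $c$ and $\mu$, such that the following holds for every $M$ and every prior $F$ with mean $\mu$.
\begin{itemize}
\item[(i)] Every equilibrium outcome has $\E[a]\in\A$. If the mechanism is anonymous, the outcome is ordered and $\E[a]\in\A^{\rm an}$.
\item[(ii)] Suppose $L\delta(F)\le1$, and let $(\theta,a)$ be any outcome with $\E[a]\in\A$. Then $a$ can be changed, possibly at random, on an event of probability at most $L\delta(F)$ so as to give the outcome of a mechanism with a unique equilibrium. If the outcome is ordered and $\E[a]\in\A^{\rm an}$, the mechanism can be anonymous.
\end{itemize}
\end{theorem}

Public signals confine $a$ to a one-dimensional curve \cite{saj22}. With private signals and a dispersed prior, the planner can instead arrange attendance across groups and states almost freely, provided that its average lies in $\A$.

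The construction is simple. When $\theta\le\mu$, the planner issues invitations according to the desired outcome, up to a small perturbation. When $\theta>\mu$, it invites the fraction $t_k/p$ of group $k$. That group then pays approximately $t_k$ in the form of expected infection cost.

The theorem applies to all goal sets at once. Let $\overline V$ be the supremum of $\Prb\{a\in\goal(\theta)\}$ over outcomes with $\E[a]\in\A$. Then
\[
\overline V-L\delta(F)\ \le\ V^*\ \le\ \overline V .
\]
The set $\A$ is closed under raising coordinates within $[0,1]^K$. For a nonempty, closed, convex stateless goal we therefore have
\[
\overline V=\max\{q\in[0,1]:\ qa+(1-q)\mathbf 1\in\A\ \text{ for some }a\in\goal\}.
\]

\subsection{Enforceable Capacity Limits}

For $r\in[0,1]$ let
\[
I(r)=\int_r^1\Big(1-\frac{\mu c(r)}{v(u)}\Big)_+du .
\]
Suppose that the agents of rank below $r$ always attend and sustain the price $\mu c(r)$. The integrand is the least probability of free access that keeps the agent of rank $u$ from buying full access. The next theorem shows that this way of rationing is optimal.

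\begin{theorem}\label{thm:formula}
Assume (A1), and fix the workforce and the mean $\mu$.
\begin{itemize}
\item[(i)] The infimum of $\E[n]$, over all bounded priors with mean $\mu$ and all equilibria of all mechanisms, is $\min_r\{r+I(r)\}$.
\item[(ii)] Suppose also that $c$ is convex, and fix $M$. The least constant limit that is enforceable for some prior on $[0,M]$ with mean $\mu$ is
\[
\kappa^*=\min_{0\le r\le1}\Big\{r+\frac{I(r)}{1-\eta}\Big\}.
\]
It is enforceable for the prior supported on $\{0,M\}$.
\end{itemize}
\end{theorem}

A planner may know the baseline attendance and little else about the workforce. The following lemma leads to bounds that use only this information.

\begin{lemma}\label{lem:base}
In any equilibrium, put $\Delta^-=\E(n_0-n)_+$ and $\Delta^+=\E(n-n_0)_+$. Then
\[
C_0\,\Delta^--\min\{\E C,\,C_0\}\,\Delta^+\le\E[(n_0-n)C].
\]
In particular, $\E[(n_0-n)(C-C_0)]\ge0$.
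\end{lemma}

\begin{theorem}\label{thm:quarter}
Assume (A2). For every workforce and prior, every equilibrium of every mechanism satisfies $\E[n]\ge\frac34n_0$. Every enforceable constant limit satisfies
\[
\kappa\ge\Big(\frac34+\frac{\mu}{4M}\Big)n_0 .
\]
For linear costs and any $n_0$, $\mu$ and $M$, some workforce and prior attain the second bound. The constant $\frac34$ is therefore best possible.
\end{theorem}

Convexity matters here. When $d\equiv0$, Lemma \ref{lem:base} bounds the expected reduction $n_0-\E[n]$ by $\max_r(n_0-r)c(r)/c(n_0)$. For $c(n)=n^\gamma$ this is the fraction $\gamma^\gamma/(\gamma+1)^{\gamma+1}$ of $n_0$, which exceeds a quarter when $\gamma<1$. By Theorem \ref{thm:formula}(i), the bound is approached when a mass $n_0$ of agents has benefit $C_0$ and the rest have a small benefit.

For linear costs we can describe the whole distribution of attendance.

\begin{theorem}\label{thm:law}
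Let the cost be linear and fix $\mu$ and $n_0\in(0,1)$. For every workforce with baseline $n_0$, every equilibrium of every mechanism satisfies
\begin{equation}\label{eq:law}
4n_0\,\E(n_0-n)_+\le\big(\E\max\{n,n_0\}\big)^2 .
\end{equation}
Conversely, let a law on $[0,1]$ satisfy \eqref{eq:law}. There is a workforce with baseline $n_0$ and at most two groups for which this law is a total variation limit of laws of equilibrium attendance, along any sequence of priors with mean $\mu$ and $\delta(F)\to0$.
\end{theorem}

Thus an expected shortfall of more than a quarter has to be paid for by crowding in other states. For a limit $\kappa<n_0$, the supremum of the compliance probability over priors, workforces and mechanisms is the largest $q\in[0,1]$ with
\begin{equation}\label{eq:compliance}
4n_0(n_0-\kappa)\,q\le\big(1-q(1-n_0)\big)^2 .
\end{equation}
Indeed, among laws with $\Prb\{n\le\kappa\}=q$, inequality \eqref{eq:law} is easiest to meet when $n\in\{\kappa,1\}$.

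We close the section with two complements. The first shows that the ability to tell groups apart can be essential.

\begin{prop}\label{prop:anon}
Assume (A1). Let $D$ be a convex, non-increasing function on $[0,\infty)$ with $D(z)\le\sum_{k:\,v_k>z}x_k$ for all $z$. Then $\E[n]\ge D(C_0)$ in every equilibrium of every anonymous mechanism.
\end{prop}

For $K$ equal groups with $v_k=v_1(K-k+1)/K$, the choice $D(z)=(1-z/v_1)_+$ gives $\E[n]\ge n_0-1/K$. With uniformly spread benefits, anonymous signals can move attendance between states, but can hardly lower its average.

The second complement shows that the bound of one quarter needs neither a single workplace nor a scalar risk.

\begin{prop}\label{prop:network}
Suppose that an attending agent chooses one of finitely many nonempty bundles of facilities, such as a site, a day and a transit line, from a list common to all agents. She pays the sum of $\beta_e(\theta,n_e)$ over the facilities $e$ in her bundle, where $n_e$ is the load on $e$ and $\theta$ is any random element. Let each $\beta_e(\theta,\cdot)$ be convex, non-decreasing and zero at zero, with $0<\E\beta_e(\theta,s)<\infty$ for $s>0$. If $n_0$ is the attendance in an equilibrium without information, then $\E[n]\ge\frac34n_0$ in every equilibrium under every information structure.
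\end{prop}

\section{Stateful Information Design}
\label{sec:stateful}

Theorem \ref{thm:main} covers stateful goals, but its converse is informative only for dispersed priors. We now fix an arbitrary prior. The first result concerns limits that vary with the risk and must always be met. It needs neither (A1) nor (A2).

\begin{theorem}\label{thm:test}
Fix the prior, the cost and $n_0\in(0,1]$, and let $\kappa:\Theta\to[0,n_0]$ be measurable. The limit $\kappa(\cdot)$ is enforceable for some workforce with baseline $n_0$ if and only if
\begin{equation}\label{eq:test}
\E\Big[\max_{0\le n\le\kappa(\theta)}(n_0-n)\big(\beta(\theta,n)-\beta(\mu,n_0)\big)\Big]\ge0 .
\end{equation}
In that case a workforce with at most two groups and an anonymous mechanism with two signals suffice.
\end{theorem}

If a proposed limit fails \eqref{eq:test}, information cannot replace it, whatever the distribution of benefits.

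The second result concerns goals that need only be met with high probability. Let the groups have masses $Nx_k$, so that $n=N\sum_kx_ka_k$, and let the cost be $\theta n^\gamma$ for some $\gamma>0$. The prior and the benefits stay fixed as $N$ grows. This describes a venue with many more potential visitors than it can safely hold. Proposition \ref{prop:eq} applies without change.

Let $b_N$ be the infimum of $\Prb\{n>0\}$ over mechanisms and equilibria. It is the least probability that an attempted lockdown fails. Under a public mechanism the attempt always fails, because an empty venue is safe to enter.

\begin{theorem}\label{thm:large}
In this setting, with the convention $0^{-1/\gamma}=\infty$:
\begin{itemize}
\item[(i)] Suppose $\E[\theta^{-1/\gamma}]=\infty$. Let $n^*:\Theta\to[0,\infty)$ be bounded and measurable, and let $\epsilon\in(0,1)$. For all large $N$, some anonymous mechanism with two signals has a unique equilibrium, in which $\Prb\{n=n^*(\theta)\}\ge1-\epsilon$.
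\item[(ii)] If $\E[\theta^{-1/\gamma}]<\infty$, then $\liminf_Nb_N>0$.
\item[(iii)] If $\gamma=1$ and the prior is uniform on $[0,M]$, then $b_N\sim4/\ln N$.
\end{itemize}
\end{theorem}

The mechanism in (i) uses two rare events. In one, the venue is dangerously crowded, which deters the uninvited. In the other, the planner invites many agents if the disease is mild, which makes an invitation worth accepting. The moment condition says that the surplus available in the second event is unbounded.

This is a warning about the objective, and we do not propose it as a policy. By Theorem \ref{thm:quarter}, with $\gamma\ge1$, a mechanism that empties the venue $99\%$ of the time still has expected attendance at least $\frac34n_0$. Once private signals are allowed, a high compliance probability need not mean a large reduction in contacts.

\section{Numerical Examples}
\label{sec:numerical}

All examples have linear costs.

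\medskip
\noindent\textit{A given workforce.} The experiments in \cite{saj22} draw benefits uniformly from $[0,10]$ and have $\mu=12.5$ and $M=20$. In the limit of many groups, $v(u)=10(1-u)$ and $n_0=4/9$. For $r\le n_0$,
\[
I(r)=1-\frac{9r}{4}-\frac{5r}{4}\ln\frac{4(1-r)}{5r}.
\]
Theorem \ref{thm:formula} gives $\kappa^*\approx0.424$, which is $4.7\%$ below the baseline. Even without a bound on $M$, expected attendance cannot fall below about $0.387$, a reduction of $12.8\%$. By Proposition \ref{prop:anon}, anonymous mechanisms achieve no reduction in this limit.

\medskip
\noindent\textit{A given prior.} Take a constant limit $\kappa=\frac{1+j}{2}n_0$ with $j\in[\frac12,1]$, and put $\tau=\theta/\mu$. After maximizing the quadratic, condition \eqref{eq:test} becomes
\[
\E\big[(j\tau-1)_+^2/\tau\big]\ge(1-j)^2 .
\]
For every nondegenerate prior this holds with some $j<1$, so some workforce admits a guaranteed reduction. For the uniform prior on $[0,M]$, the left side equals $(1-j)^2+\frac12\ln(2j)-\frac14$. The deepest reduction that can be guaranteed is then the fraction $(2-\sqrt e)/4\approx8.8\%$ of the baseline.

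\medskip
\noindent\textit{A given baseline.} Table \ref{tab:comp} compares \eqref{eq:public} and \eqref{eq:compliance} when $n_0=1/2$.

\begin{table}[h]
\centering
\begin{tabular}{|l|c|c|c|c|}
\hline
Required reduction $1-\kappa/n_0$ & $25\%$ & $50\%$ & $75\%$ & $100\%$\\
\hline
Public mechanisms (upper bound) & 0.750 & 0.500 & 0.250 & 0\\
All mechanisms (supremum) & 1 & 0.764 & 0.628 & 0.536\\
\hline
\end{tabular}
\caption{Compliance probability over all priors and all workforces with baseline $1/2$.}
\label{tab:comp}
\end{table}

\section{Concluding Remarks}

Information deters attendance through the threat of infection, and the threat exists only if some people attend. This feedback sets the limits of soft interventions. With convex costs, information can lower average attendance by at most a quarter, and a guaranteed reduction requires private signals. Deeper average reductions require payments or enforcement.

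The characterizations are sharp for a given workforce under the most favorable prior, and for a given prior under the most favorable workforce. When both are fixed, Proposition \ref{prop:eq} reduces the design problem to a linear program over outcomes, which we have not solved in closed form. We have also assumed that agents choose before seeing actual attendance. It would be useful to know how much of the advantage of private signals survives when they observe part of it.

\section{Appendix}

For a quantity indexed by groups, such as $a_k$, we write $a(u)$ for its value at the group of the agent of rank $u$.

\subsection{Proof of Proposition \ref{prop:eq}}

\textit{Necessity.} An agent can always attend or never attend, which gives \eqref{eq:obey}. Under an anonymous mechanism she can also use the strategy of any other group. In that case let $Z$ be the conditional expectation of $C$ given her signal, which is the same function of the signal for all groups. Almost surely $\sigma_k=1$ where $Z<v_k$, and $\sigma_k=0$ where $Z>v_k$. Hence $\sigma_k\ge\sigma_{k+1}$ almost surely, and the outcome is ordered.

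\textit{Sufficiency.} Take $\omega=a$. In the targeted case, invite each agent of group $k$ with probability $a_k$. Weighted by the probability of the signal, her gain from attending is $U_k(k)\ge0$ when invited and $U_k(0)-U_k(k)\le0$ when not. So following the invitations is an equilibrium.

In the anonymous case, send signal $j\in\{0,\dots,K\}$ with probability $a_j-a_{j+1}$, with the meaning that groups $1,\dots,j$ should attend. The weighted gain of group $k$ from attending is $\E[(a_j-a_{j+1})(v_k-C)]$. For $k\le j$ this is at least $U_j(j)-U_j(j+1)\ge0$. For $k>j$ it is at most $U_{j+1}(j)-U_{j+1}(j+1)\le0$.

\textit{Uniqueness.} If the inequalities are strict, then obedience is each group's only best response to $C$. Let another equilibrium produce $a'$, $n'$ and $C'$. Each of
\[
\sum_kx_k\E[(a_k-a_k')(v_k-C)]\qquad\text{and}\qquad\sum_kx_k\E[(a_k'-a_k)(v_k-C')]
\]
is a sum of nonnegative terms. Together they add up to $-\E[(n-n')(C-C')]\le0$, so all terms vanish. The second profile is thus a best response to $C$, and is therefore obedient. \qed

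\subsection{Proof of Theorem \ref{thm:main}}

Write $\phi(z)=zc^{-1}(z)$. Then $\Gamma(p)=\mu\phi(p/\mu)$ is continuous and convex, so the triples $(\bar a,t,p)$ of Definition \ref{def:price} form a compact convex set. The same holds for the envy-free triples.

(i) Put $\bar a=\E[a]$, $p=\E C$ and $t_k=\E[a_kC]$. The inequalities of Proposition \ref{prop:eq} are then exactly the agents' inequalities in Definition \ref{def:price}. Jensen's inequality under the probability measure $(\theta/\mu)\,d\Prb$ gives
\[
\sum_kx_kt_k=\E[\theta\,\phi(c(n))]\ge\mu\,\phi\big(\E[\theta c(n)]/\mu\big)=\Gamma(p).
\]

(ii) Extend every price system by $(\bar a_0,t_0)=(1,p)$ and $(\bar a_{K+1},t_{K+1})=(0,0)$. Its \emph{margins} are the numbers
\[
(v_k\bar a_k-t_k)-(v_k\bar a_l-t_l),
\]
where $l\in\{0,K+1\}$ in the targeted case and $l\ne k$ is arbitrary in the anonymous case.

\textit{Step 1: a price system with positive margins.} Fix $0<p^\circ<\min\{v_K,\mu c(1)\}$ and numbers $z_0>v_1>z_1>\dots>z_{K-1}>v_K$. For small $h>0$, set
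\[
a_l^\circ=1-lh,\qquad t_l^\circ=p^\circ-h\sum_{j<l}z_j\qquad(0\le l\le K).
\]
Then $v_ka_l^\circ-t_l^\circ=v_k-p^\circ+h\sum_{j<l}(z_j-v_k)$. This has a unique maximum at $l=k$, and the maximum is positive. Since $\Gamma(p^\circ)<p^\circ$, for small $h$ the payments are positive and the revenue exceeds $\Gamma(p^\circ)$. Fix such an $h<1/K$. The vector $a^\circ$ is ordered, and in both cases all margins are at least some $\zeta>0$. Define
\[
W=v_1+\mu c(1),\qquad L=1+3W/\zeta .
\]
Write $\delta=\delta(F)$ and $\epsilon=3W\delta/\zeta$. By assumption, $0<\epsilon<1$.

\textit{Step 2: mixing.} Let $\hat a$ equal $a$ with probability $1-\epsilon$ and $a^\circ$ with probability $\epsilon$, according to an independent coin. Put $\bar a=\E[\hat a]$. Mixing the two price systems with the same weights gives a price system $(t,p)$ for $\bar a$, with $p>0$ and all margins at least $\epsilon\zeta$.

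The agents' inequalities imply $t_k\le p$, so $\sum_kx_kt_k\le\mu c(1)=\Gamma(\mu c(1))$. Raising $p$ lowers no margin. By continuity, we may therefore raise $p$ until $\sum_kx_kt_k=\Gamma(p)$.

Now put $f_l=t_l/p\in[0,1]$ and $r=\sum_kx_kf_k$. Then $r=\Gamma(p)/p$, so $\mu c(r)=p$. In the anonymous case $\bar a$ is ordered, and
\[
t_k-t_{k+1}\ge v_{k+1}(\bar a_k-\bar a_{k+1})\ge0\qquad(1\le k<K).
\]
Hence $f$ is ordered too.

\textit{Step 3: the mechanism.} Let $a'=\hat a$ when $\theta\le\mu$, and $a'=f$ when $\theta>\mu$. Let $n'$ and $C'$ be the resulting attendance and cost. Note that
\[
\delta=\Prb\{\theta>\mu\}+\E[\theta;\,\theta\le\mu]/\mu .
\]
For $0\le l\le K+1$ we thus have $|\E a_l'-\bar a_l|\le\delta$. Since $t_l=\E[\theta c(r)f_l]$, we also have
\[
\big|\E[a_l'C']-t_l\big|=\Big|\E\big[\theta\big(c(n')a_l'-c(r)f_l\big);\,\theta\le\mu\big]\Big|\le\mu c(1)\,\delta .
\]
So for the outcome $(\theta,a')$, each $U_k(l)$ is within $W\delta$ of $v_k\bar a_l-t_l$. Every relevant difference $U_k(k)-U_k(l)$ is then at least $\epsilon\zeta-2W\delta=W\delta>0$. In the anonymous case $a'$ is ordered. Proposition \ref{prop:eq} supplies a mechanism with a unique equilibrium and this outcome. Finally, $\Prb\{a'\ne a\}\le\epsilon+\delta=L\delta$. \qed

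\subsection{Proof of Theorem \ref{thm:formula}}

\textit{Lower bounds.} Take an equilibrium and the price system from the proof of Theorem \ref{thm:main}(i). Let $r=c^{-1}(p/\mu)$. We claim that
\begin{equation}\label{eq:lower}
\E[n]\ge r+I(r).
\end{equation}
If $p=0$, then \eqref{eq:price} forces $\bar a=\mathbf 1$, and both sides equal $1$. Otherwise put
\[
f(u)=t(u)/p\in[0,1],\qquad w(u)=(1-p/v(u))_+ .
\]
The revenue constraint says that $\int_0^1f\ge r$. Dividing the agents' inequality by $v(u)$ gives
\[
\bar a(u)\ge w(u)+f(u)\,p/v(u)\ge w(u)+f(u)\big(1-w(u)\big).
\]
The function $1-w$ is nonnegative and non-decreasing, so $\int_0^1f(1-w)\ge\int_0^r(1-w)$. Integrating proves \eqref{eq:lower}, and with it the lower bound in (i).

Now let $c$ be convex and suppose $n\le\kappa$ almost surely. Jensen's inequality gives $c(\E[\theta n]/\mu)\le p/\mu$, that is, $\E[\theta n]\le\mu r$. Hence
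\[
\E[n]=\E[(1-\theta/M)n]+\E[\theta n]/M\le(1-\eta)\kappa+\eta r .
\]
Together with \eqref{eq:lower}, this gives $\kappa\ge\psi(r)$, where $\psi(r)=r+I(r)/(1-\eta)$.

\textit{Attainment.} This part does not use convexity of $c$. We first show that the continuous function $\psi$ has a minimizer in $[m(M),n_0]$. By \eqref{eq:threshold}, $I(n_0)=0$, so $\psi(r)\ge r\ge\psi(n_0)$ for $r\ge n_0$. For $r<u<m(M)$ we have $v(u)\ge Mc(r)$, so the integrand of $I(r)$ is at least $1-\eta$ there. The integrand is also non-increasing in $r$. For $r<m(M)$ this gives
\[
I(r)\ge(1-\eta)\big(m(M)-r\big)+I(m(M)),
\]
and so $\psi(r)\ge\psi(m(M))$.

Fix a minimizer $r\in[m(M),n_0]$, let $p=\mu c(r)$, and define $w$ as above. By \eqref{eq:threshold}, $v(u)\ge p$ for $u<r$. For $u>r$ we have $v(u)\le Mc(r)=p/\eta$, and hence $w(u)\le1-\eta$.

Use the prior with $\Prb\{\theta=M\}=\eta$ and $\Prb\{\theta=0\}=1-\eta$. Agents of rank $u<r$ attend in both states. An agent of rank $u>r$ attends only when $\theta=0$, and then with probability $w(u)/(1-\eta)$. Attendance is $r$ when $\theta=M$ and $\psi(r)\ge r$ when $\theta=0$, so $\E C=p$.

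Every agent obtains exactly $(v(u)-p)_+$, which is the better of the payoffs from always and never attending. Averaging within each group gives \eqref{eq:obey}. So $\min\psi$ is enforceable, which proves (ii). Letting $M\to\infty$ with $\mu$ fixed, we have $\min\psi\to\min_r\{r+I(r)\}$, which completes (i). \qed

\subsection{Proof of Lemma \ref{lem:base}}

Let $p=\E C$, and define
\[
B=\int_0^{n_0}(1-a(u))\,du,\qquad A=\int_{n_0}^1a(u)\,du .
\]
Then $B-A=n_0-n$. For $u<n_0$, comparison with always attending gives
\[
\E[(1-a(u))C]\ge v(u)\,\E[1-a(u)]\ge C_0\,\E[1-a(u)].
\]
For $u>n_0$, inequality \eqref{eq:obey} gives
\[
\E[a(u)C]\le v(u)\,\E a(u)-(v(u)-p)_+\le\min\{v(u),p\}\,\E a(u)\le\min\{C_0,p\}\,\E a(u).
\]
Integrating over $u$ and subtracting, we obtain
\[
\E[(n_0-n)C]\ge C_0\,\E B-\min\{C_0,p\}\,\E A .
\]
The first claim follows because $\E B-\Delta^-=\E A-\Delta^+=\E\min\{A,B\}\ge0$. The second follows because $\Delta^--\Delta^+=\E[n_0-n]$. \qed

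\subsection{Proof of Theorem \ref{thm:quarter}}

Put $\xi=n/n_0$ and $\tau=\beta(\theta,n_0)/C_0$. Then $\E\tau=1$ and $0\le\tau\le1/\eta$. The function $\beta(\theta,\cdot)$ is convex and vanishes at zero. So $C\le\xi\tau C_0$ when $\xi\le1$, and $C\ge\xi\tau C_0$ when $\xi\ge1$. In both cases $(1-\xi)C\le(1-\xi)\xi\tau C_0$, and Lemma \ref{lem:base} gives
\begin{equation}\label{eq:ball}
\E[(1-\xi)(\tau\xi-1)]\ge0 .
\end{equation}
Hence $\E[1-\xi]\le\E[\tau\xi(1-\xi)]\le1/4$.

If $n\le\kappa$ almost surely, then
\begin{align*}
(1-\xi)(\tau\xi-1)&=\tau(1-\xi)(\xi-\eta)-(1-\eta\tau)(1-\xi)\\
&\le\tau\,\frac{(1-\eta)^2}{4}-(1-\eta\tau)\Big(1-\frac{\kappa}{n_0}\Big).
\end{align*}
Taking expectations and using \eqref{eq:ball}, we get $1-\kappa/n_0\le(1-\eta)/4$.

For sharpness, let the cost be linear. Give benefit $\mu n_0$ to a mass $n_0$ of agents, and benefit $\mu n_0/2$ to the rest, if any. The baseline is $n_0$. At $r=(1+\eta)n_0/2$ we have $I(r)=(n_0-r)^2/n_0$, so $r+I(r)/(1-\eta)=(3+\eta)n_0/4$. This limit is enforceable by Theorem \ref{thm:formula}(ii). \qed

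\subsection{Proof of Theorem \ref{thm:law}}

Inequality \eqref{eq:law} reads $4n_0\Delta^-\le(n_0+\Delta^+)^2$. In any equilibrium, Lemma \ref{lem:base} gives
\[
\mu n_0\Delta^-\le\E[\theta n(n_0+\Delta^+-n)]\le\mu(n_0+\Delta^+)^2/4 .
\]

Conversely, let $n$ have a law satisfying \eqref{eq:law}, and draw it independently of $\theta$. By Theorem \ref{thm:main}(ii), it suffices to find a workforce with baseline $n_0$, and a way of splitting $n$ among its groups, such that $\bar a=\E[a]$ has a price system.

Suppose first that $\Delta^+\ge n_0$. Then $\E[n]=n_0-\Delta^-+\Delta^+\ge n_0$. Take one group with benefit $\mu n_0$, and set $p=\mu n_0$ and $t_1=p\,\E[n]$. The agents' inequality holds with equality, and $t_1\ge pn_0=\Gamma(p)$.

Otherwise put $r=(n_0+\Delta^+)/2<n_0$, so that $n_0\Delta^-\le r^2$. Take two groups with masses $n_0$ and $1-n_0$ and benefits $\mu n_0$ and $\mu r$. Fill the workplace from the first group first. Then $\bar a_1=1-\Delta^-/n_0$ and $\bar a_2=\Delta^+/(1-n_0)$. Set
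\[
p=\mu r,\qquad t_1=\mu(r-\Delta^-),\qquad t_2=p\,\bar a_2 .
\]
Here $t_1\ge0$ because $\Delta^-\le r^2/n_0\le r$. The inequalities of both groups hold with equality. The revenue is
\[
\mu(n_0r-n_0\Delta^-+r\Delta^+)=\mu(2r^2-n_0\Delta^-)\ge\mu r^2=\Gamma(p).
\]
In both cases the baseline is $n_0$, by \eqref{eq:threshold}. \qed

\subsection{Proof of Proposition \ref{prop:anon}}

Use the price system from the proof of Theorem \ref{thm:main}(i). From $v_k\bar a_k-t_k\ge(v_k-p)_+\ge\bar a_k(v_k-p)$ we get $t_k\le p\bar a_k$. Hence $\Gamma(p)\le p\,\E[n]$, which gives $p\le\mu c(\E[n])$.

Let $Z$ be as in the proof of Proposition \ref{prop:eq}. It has mean $p$, and an agent of group $k$ attends whenever $Z<v_k$. Therefore
\[
\E[n]\ge\E D(Z)\ge D(p)\ge D\big(\mu c(\E[n])\big).
\]
If $\E[n]\le n_0$, the right side is at least $D(C_0)$. If $\E[n]>n_0$, the claim follows because $n_0\ge D(C_0)$ by \eqref{eq:threshold}. \qed

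\subsection{Proof of Proposition \ref{prop:network}}

Let $n_e^0$ be the loads in the equilibrium without information. There, all bundles in use have the same expected cost $C_0$. Since benefits are positive, $n_0>0$ and hence $C_0>0$. Agents who attend have benefit at least $C_0$, and the others have benefit at most $C_0$. So in any other equilibrium, expected total benefit exceeds its no-information value by at most $C_0(\E[n]-n_0)$.

In that equilibrium, each agent does at least as well as she would by ignoring her signal and repeating her no-information choice. Summing over agents and using the bound just obtained, we get
\[
C_0(n_0-\E[n])\le\sum_e\E\big[(n_e^0-n_e)\beta_e(\theta,n_e)\big].
\]
The term in brackets is nonpositive when $n_e\ge n_e^0$. When $n_e<n_e^0$, convexity gives $\beta_e(\theta,n_e)\le(n_e/n_e^0)\beta_e(\theta,n_e^0)$, so the term is at most $\frac14n_e^0\beta_e(\theta,n_e^0)$. The right side is thus at most $\frac14\sum_en_e^0\,\E\beta_e(\theta,n_e^0)=\frac14n_0C_0$. \qed

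\subsection{Proof of Theorem \ref{thm:test}}

Necessity is immediate from Lemma \ref{lem:base}.

For sufficiency, let $n=n(\theta)$ be a measurable selection of maximizers in \eqref{eq:test}, which exists by the measurable maximum theorem. Let $C=\beta(\theta,n)$ and $p=\E C$. Since $n\le n_0$, we have $p\le C_0$. By \eqref{eq:test}, $\Prb\{C>0\}>0$, and so $\E[nC]>0$.

Let group 1 have mass $n_0$, benefit $C_0$ and attendance rate $a_1=n/n_0$. Then \eqref{eq:test} says that $U_1(1)\ge U_1(0)$, and $U_1(0)=C_0-p\ge0$. If $n_0<1$, put the remaining agents in group 2, with $a_2=0$ and
\[
0<v_2<\min\big\{p,\ \E[nC]/\E[n]\big\}.
\]
Then $U_2(0)<0$ and $U_2(1)<0$, and the baseline is $n_0$. The outcome is ordered and satisfies all the inequalities of Proposition \ref{prop:eq}. The anonymous mechanism constructed there sends only the signals $0$ and $1$. \qed

\subsection{Proof of Theorem \ref{thm:large}}

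(i) Choose $R\ge\sup n^*$ with $\epsilon\mu R^\gamma/2\ge v_1$. For $N\ge R$, let
\[
n_N(\theta)=\min\big\{N,\ (v_K/(2\theta))^{1/\gamma}\big\}.
\]
Using a lottery independent of $\theta$, let $n$ equal $n^*(\theta)$, $R$ or $n_N(\theta)$ with probabilities $1-\epsilon$, $\epsilon/2$ and $\epsilon/2$. Set $a_k=n/N$ for all $k$.

The second event gives $\E C\ge v_1$, so $U_k(0)\le0$. On the third event $C\le v_K/2$, and so
\[
N\,U_k(k)=\E[n(v_k-C)]\ge\frac{\epsilon v_K}{4}\,\E[n_N(\theta)]-\mu R^{\gamma+1}.
\]
By monotone convergence, $\E[n_N(\theta)]\to\infty$. Hence \eqref{eq:obey} holds strictly for large $N$. The two-signal mechanism of Proposition \ref{prop:eq} then has a unique equilibrium. It is anonymous because the $a_k$ coincide.

\medskip
For (ii) and (iii), write $v=v_1$, and let
\[
s_N(\theta)=\max_{0\le n\le N}n(v-\theta n^\gamma),\qquad S_N=\E[s_N(\theta)].
\]
In any equilibrium, summing \eqref{eq:obey} over the groups gives
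\begin{equation}\label{eq:surplus}
S_N\ge\E[n(v-C)]\ge N\sum_kx_kU_k(k)\ge Nx_1(v-\E C)_+\ge0 .
\end{equation}
Let $b=\Prb\{n>0\}$ in that equilibrium.

(ii) Here $S_N\le S:=v^{1+1/\gamma}\,\E[\theta^{-1/\gamma}]<\infty$. By \eqref{eq:surplus},
\[
\E[n(C-v)_+]\le\E[n(v-C)_+]\le S .
\]
Let $T\ge v$. If $C>T$, then $n\ge(T/M)^{1/\gamma}$. Hence $\E(C-T)_+\le S(M/T)^{1/\gamma}$. Fix $T$ so large that this bound is at most $v/2$. Using \eqref{eq:surplus} again,
\[
v-\frac{S}{Nx_1}\le\E C\le bT+\frac v2 .
\]
So $\liminf_Nb_N\ge v/(2T)$.

(iii) \textit{Lower bound.} Since $s_N(\theta)\le\min\{Nv,\,v^2/(4\theta)\}$, we have
\[
S_N\le\frac{v^2}{4M}\big(\ln N+O(1)\big).
\]
Let $h=(n-v/(2\theta))_+$. If $h>0$, then $v/(2\theta)<N$ and $s_N(\theta)=v^2/(4\theta)$. Completing the square shows that $\theta h^2\le s_N(\theta)-n(v-C)$ in all cases. By \eqref{eq:surplus}, $\E[\theta h^2]\le S_N$.

Also, $C\le(v/2+\theta h)\,\mathbb I\{n>0\}$. The Cauchy--Schwarz inequality gives
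\[
v-\frac{S_N}{Nx_1}\le\E C\le\frac{bv}{2}+\sqrt{bMS_N}\le\frac{bv}{2}+\frac v2\sqrt{b\,(\ln N+O(1))}.
\]
These bounds are uniform over equilibria. Therefore $\liminf_Nb_N\ln N\ge4$.

\textit{Upper bound.} Fix $\epsilon>0$, and put $\ell=\ln N$ and $q=(4+\epsilon)/\ell$. Let only group 1 attend, with
\[
n=\begin{cases}
v/(2\theta)&\text{if } v/(2Nx_1)\le\theta\le M/\ell^2,\\
v/(q\theta)&\text{if } \theta\ge(1-q)M,\\
0&\text{otherwise.}
\end{cases}
\]
For large $N$ the two intervals are nonempty and disjoint, and $n\le Nx_1$. The second interval gives $\E C\ge v$, so $U_k(0)\le0$ for all $k$. Moreover,
\[
\E[n(v-C)]\ge\frac{v^2}{4M}\ln\frac{2Nx_1M}{v\ell^2}-\frac{v^2}{q(1-q)M}
=\frac{v^2\ell}{M}\Big(\frac14-\frac1{4+\epsilon}+o(1)\Big),
\]
which is positive for large $N$. So \eqref{eq:obey} holds, and $b_N\le q+\ell^{-2}$. As $\epsilon$ was arbitrary, $\limsup_Nb_N\ln N\le4$. \qed

\end{document}
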